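# Leaky Analog Neurons Between Finite Automata and Turing Machines

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study binary-state neural networks extended with analog units that only leak. These units share a self-loop weight $0<a<1$, they are not connected to one another, and no binary neuron reads more than one of them. Weights lie in $\mathbb Q(a)$ and arithmetic is exact. If $1/a$ is a Pisot number, such networks are finite automata. For every other $a$, we prove that each recursively enumerable language is the image, under an erasing morphism, of a language accepted with eight analog units. The proof represents these languages by eight cut languages. It follows that, for every rational leak $0<a<1$ whose inverse is not an integer, it is undecidable whether some input makes a given neuron fire in a discrete-time leaky integrate-and-fire network with rational weights. In contrast, we prove that emptiness is decidable for one analog unit with rational weights and $|a|\le1$. Finally, we show that one leaky unit with real weights can accept a non-regular context-free language.

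## I. INTRODUCTION

What a recurrent neural network can compute is governed by its weights. Integer weights give finite automata [1], rational weights give Turing machines [2], and real weights give more [3]. To examine the first of these jumps, Šíma [4], [5] added a single analog unit to a binary-state network. He described the resulting languages by cut languages [6], which compare a number written in base $1/a$ with a threshold, where $a$ is the self-loop weight of the analog unit. For rational weights the accepted languages are context-sensitive and need not be context-free [5]. They are regular when $1/a$ is a Pisot number and the weights lie in $\mathbb Q(a)$ [7].

These results leave it unclear whether the non-regularity of cut languages amounts to any usable computational power. The evidence suggests that it does not. One analog unit cannot accept $\{0^n1^n\}$ [8], nor any other non-regular deterministic context-free language, even with real weights [9]. Simulations of Turing machines by few analog units [8], [10] rest on a different resource: they amplify analog values and pass them between neurons. Simulations by spiking neurons in continuous time pass such values as spike times [11]. This resource is missing from discrete-time leaky integrate-and-fire (LIF) networks, where every potential decays and is visible only through its own threshold. Without input, their dynamics is generically eventually periodic [12].

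In this paper, we show that cut languages alone generate all recursively enumerable languages. Whenever $0<a<1$ and $1/a$ is not a Pisot number, every such language can be written as
$$L=h\big(R\cap C_1^{Pref}\cap\dots\cap C_8^{Pref}\big),\tag{1}$$
where $h$ is a morphism, $R$ is regular, the $C_i$ are cut languages in base $1/a$, and $C^{Pref}$ is the largest prefix-closed subset of $C$. A word is in $C_i^{Pref}$ exactly when a leaky neuron that is fed this word never fires.

We thus obtain a dichotomy covering every leak $0<a<1$. Networks with isolated leaky units and weights in $\mathbb Q(a)$ are either finite automata, or they generate all recursively enumerable languages up to a morphism. For rational $a$ the first case occurs exactly when $1/a$ is an integer. For example, whether a neuron of a rational LIF network can be made to fire is decidable for $a=1/2$ and undecidable for $a=9/10$. The morphism must be allowed to erase letters, since the accepted languages themselves are recursive for rational weights.

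We also prove two results on a single analog unit. For rational weights and $|a|\le1$, emptiness is decidable. Together with (1), this shows that the corresponding class of languages is not closed under letter-to-letter morphisms, which answers a question from [5] in this range of $a$. For real weights, we show that the theorem of [9] does not extend to all context-free languages.

Section II defines the models. Section III simulates counter machines by programs that tolerate imprecise moves, and Section IV turns these programs into representation (1). The dichotomy and the undecidability results are derived in Section V. Sections VI and VII treat one analog unit, and Section VIII lists open problems.

## II. NEURAL NETWORKS WITH LEAKY ANALOG UNITS

In this section, we extend the model of [5] to several analog units and recall LIF networks.

A *binary-state neural network with $k$ isolated analog units* (NN$k$A) has finitely many neurons. When updated, a neuron applies its activation function to a weighted sum of neuron states plus a bias. Binary neurons use the Heaviside function, and the $k$ analog units use
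$$\sigma(\xi)=\min(1,\max(0,\xi)).$$
All analog units start in state 0 and have the same self-loop weight $a$, the *feedback weight*. They are *isolated*: there is no edge between two different analog units, and no binary neuron has edges from two of them.

Each input letter is presented for one macroscopic step. During this step the binary neurons are updated by a fixed finite schedule, and the analog units are updated once, at its end. A binary output neuron tells whether the word read so far is accepted. For $k=1$ and rational weights this is the model NN1A of [5].

A *finite automaton with $k$ registers* has a finite set $Q$ of states, a start state $q_0$, final states $F$, a *multiplier* $a$, and a partition of $[0,1]$ into finitely many intervals, possibly single points. Its registers $z_1,\dots,z_k\in[0,1]$ have given initial values. The current state, the input letter, and the $k$ intervals containing the registers determine the next state and *shifts* $b_1,\dots,b_k$. The registers are then updated by
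$$z_i\leftarrow\sigma(az_i+b_i).\tag{2}$$
Its *parameters* are $a$, the shifts, the initial values, and the endpoints of the intervals. The following lemma is proved in [4] for $k=1$ and rational weights.

**Lemma 1:** Let $\mathbb F\subseteq\mathbb R$ be a field containing $a$. The NN$k$As with feedback weight $a$ and weights in $\mathbb F$ accept the same languages as the automata with $k$ registers, multiplier $a$, and parameters in $\mathbb F$. For $\mathbb F=\mathbb Q$ both translations are effective.

*Proof:* Given a network, use the vectors of binary states as states. Within a macroscopic step, each binary neuron compares at most one old analog state with one of finitely many thresholds. Partition $[0,1]$ at these thresholds. The intervals then determine all binary updates, and the analog updates have the form (2).

Given an automaton, absorb the initial values into the shifts of a new start state. A first layer of binary neurons compares each register with the endpoints. A second layer has one neuron for each combination of a state, a letter, and $k$ intervals. Its only active neuron determines the next state and the output, and sends weight $b_i$ to analog unit $i$. ∎

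A *LIF network* with leak $0<a<1$ has input lines and neurons. At time $t\ge0$, each input line $i$ carries an arbitrary bit $s_i^{(t)}$. Each neuron $j$ has a potential $v_j^{(t)}$, with $v_j^{(0)}$ given. It *fires*, written $s_j^{(t)}=1$, if $v_j^{(t)}\ge1$, and otherwise $s_j^{(t)}=0$. The dynamics is
$$v_j^{(t+1)}=a\,r\big(v_j^{(t)}\big)+\sum_i w_{ji}s_i^{(t)},\tag{3}$$
where $r(v)=v$ for $v<1$. For $v\ge1$, either $r(v)=0$ (hard reset) or $r(v)=v-1$ (soft reset). Our results hold for both rules. The *firing problem* asks whether some input makes a designated output neuron fire.

## III. SHIFT PROGRAMS

In this section, we introduce programs that can only move a point along prescribed directions and test strict inequalities. Computing by motion along fixed directions is known from hybrid systems [13]. Our programs cannot stop exactly on a hyperplane, so every move leaves an error.

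A *shift program* over an alphabet $\Sigma$ is a finite directed graph with an initial and a final vertex. It acts on $X\in\mathbb R^4$, initially $X=(100,100,100,0)$. Each edge carries one of the following instructions:

- *read* $x$, where $x\in\Sigma$, which leaves $X$ unchanged;
- *move* $w$, where $w\in\mathbb Z^4$, which adds $vw$ to $X$ for a freely chosen *amount* $v\in\mathbb R$;
- one of the eight *tests* $X_j>0$ and $X_j<1$, where $1\le j\le4$.

A *run* is a path from the initial to the final vertex, together with amounts for which all its tests hold. The program *generates* the words read along its runs.

On a fixed path, each tested value is an affine function of the amounts. Since the tests are strict, *the tuples of amounts that make a given path a run form an open set*.

**Theorem 1:** Every recursively enumerable language is generated by a shift program, which can be constructed effectively.

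*Proof:* Every such language is accepted by a machine with a one-way input and two counters $c_1,c_2$, initially zero [1], [14]. We view this machine as a finite graph with an initial and a final vertex, whose edges are labeled *read* $x$, *inc* $j$, *dec* $j$, *zero* $j$, or *pos* $j$. The last two require $c_j=0$ and $c_j>0$, respectively. We may assume that each *dec* $j$ comes directly after *pos* $j$.

The variables $X_1,X_2,X_3$ will hold data and $X_4$ is auxiliary. Let $e_1,\dots,e_4$ be the unit vectors, and let $\mathrm{small}(j)$ stand for the two tests $X_j>0$, $X_j<1$. We use two macros. Both end with $\mathrm{small}(4)$, so $0\le X_4<1$ between macros.

For $j\in\{1,2,3\}$ and $c\in\{4,-1\}$, the macro $\mathrm{mult}(j,c)$ is
$$\text{move }(ce_4-e_j);\quad \mathrm{small}(j);\quad \text{move }(e_j-e_4);\quad \mathrm{small}(4).$$
It can always be executed. Let $\rho_0,\rho_2$ be the values of $X_4$ before and after the macro, and let $\rho_1$ be the value of $X_j$ after the first move. The first amount is $X_j-\rho_1$ and the second is $\rho_0+c(X_j-\rho_1)-\rho_2$. Hence the new value of $X_j$ is
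$$X_j'=cX_j+(1-c)\rho_1+\rho_0-\rho_2,\qquad\text{so}\quad |X_j'-cX_j|<4.\tag{4}$$
The other data variables are unchanged.

For $j\in\{1,2\}$ and $w=2e_j-e_3+e_4$, the macro $\mathrm{check}(j)$ is
$$\text{move }w;\quad X_j>0;\quad X_3>0;\quad \text{move }w;\quad \mathrm{small}(4).$$
Its first amount $v$ must satisfy $-X_j/2<v<X_3$. So the macro can be executed iff
$$X_j+2X_3>0.\tag{5}$$
The two amounts sum to the change of $X_4$, which has absolute value less than 1. Thus each data variable changes by less than 2.

We keep the *read* edges of the machine and replace the other edges as follows:

| Instruction | Macros |
|---|---|
| *inc* $j$ | $\mathrm{mult}(j,4)$ |
| *dec* $j$ | $\mathrm{mult}(3-j,4)$; $\mathrm{mult}(3,4)$ |
| *zero* $j$ | $\mathrm{mult}(j,-1)$; $\mathrm{check}(j)$; $\mathrm{mult}(j,-1)$ |
| *pos* $j$ | $\mathrm{mult}(3,-1)$; $\mathrm{check}(j)$; $\mathrm{mult}(3,-1)$ |

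Each row is followed by $\mathrm{mult}(1,4)$; $\mathrm{mult}(2,4)$; $\mathrm{mult}(3,4)$. We call the resulting sequence of at most six macros a *block*.

Consider any execution, and let $m_j$ be the product of the factors $c$ applied to $X_j$ so far. Between blocks the $m_j$ are positive, and
$$m_j/m_3=4^{c_j}\quad\text{for } j=1,2.$$
Throughout block number $n=0,1,2,\dots$ we have $|m_j|\ge4^n$ for $j=1,2,3$. By the error bounds above, a macro in this block changes $X_j/m_j$ by less than $4\cdot4^{-n}$. The total change is therefore less than $24\sum_{n\ge0}4^{-n}=32$. Whatever amounts are chosen, between macros we have
$$68<X_j/m_j<132\quad\text{for } j=1,2,3.\tag{6}$$

Now consider the start of $\mathrm{check}(j)$. By (6),
$$c_j=0\ \Longrightarrow\ |X_j|<132|m_3|<136|m_3|<2|X_3|,$$
$$c_j>0\ \Longrightarrow\ |X_j|>272|m_3|>264|m_3|>2|X_3|.$$
In the block for *zero* $j$ we have $X_j<0<X_3$ at this point, so (5) holds iff $c_j=0$. In the block for *pos* $j$ we have $X_3<0<X_j$, so (5) holds iff $c_j>0$. By induction along a path, a block can be executed exactly when the machine can execute its instruction. Hence the program generates the language of the machine. ∎

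## IV. THE REPRESENTATION BY CUT LANGUAGES

In this section, we prove the main result. Let $0<a<1$ and $\beta=1/a$. Following [5], a map $b:\Gamma\to\mathbb R$ assigning *digits* to the letters of a finite alphabet defines the *cut language*
$$L_{<c}=\Big\{\gamma_1\dots\gamma_t\in\Gamma^*\ \Big|\ \sum_{s=1}^t b(\gamma_s)a^{t-s}<c\Big\}.\tag{7}$$
A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates lie in the open unit disc. The rational Pisot numbers are $2,3,4,\dots$.

The idea is that equal leaks shrink all potentials by the same factor, so their ratios are never forgotten. A single input is far too large to adjust these tiny values. However, a long sequence of inputs can almost cancel itself and leave a remainder of the right size. Sending this sequence to all neurons, with different weights, performs a move. The possible remainders are described by
$$S_m(\beta)=\Big\{\sum_{i=0}^n d_i\beta^i\ \Big|\ n\ge0,\ d_i\in\mathbb Z,\ |d_i|\le m\Big\}.$$

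**Lemma 2:** If $\beta>1$ is not a Pisot number, then $S_m(\beta)$ is dense in $\mathbb R$ for some integer $m\ge1$.

*Proof:* Feng [15] proved that $S_m(\beta)$ is dense in $\mathbb R$ iff $\beta<m+1$ and $\beta$ is not a Pisot number. So $m=\lceil\beta\rceil$ suffices.

We add a direct argument for a fraction $\beta=p/q$ in lowest terms with $q\ge2$, using the usual division algorithm for rational bases. Given $y\in q^{-n}\mathbb Z$ with $n\ge1$, there is an integer $0\le d<q$ with $y-d\beta^n\in q^{-(n-1)}\mathbb Z$, since $p$ is invertible modulo $q$. By repeating this, we write $y$ as an element of $S_q(\beta)$ plus an integer. Any integer $N\ne0$ equals $d+pN'=d+\beta\cdot qN'$ for integers $d,N'$ with $|d|<p$ and $|qN'|<|N|$. Hence $\mathbb Z\subseteq S_p(\beta)$ by induction, and $S_{p+q}(\beta)$ contains the dense set $\mathbb Z[1/q]$. ∎

**Theorem 2:** Let $0<a<1$, where $1/a$ is not a Pisot number. Every recursively enumerable language $L\subseteq\Sigma^*$ can be written as $L=h(K)$ with
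$$K=R\cap C_1^{Pref}\cap\dots\cap C_8^{Pref},\tag{8}$$
where

- $h:\Gamma^*\to\Sigma^*$ is a morphism with $h(\Gamma)\subseteq\Sigma\cup\{\varepsilon\}$,
- $R\subseteq\Gamma^*$ is regular,
- each $C_i\subseteq\Gamma^*$ is a cut language (7) with threshold 1 and digits in $\mathbb Q\cup\{-a\}$.

For rational $a$ the construction is effective.

*Proof:* Take a shift program for $L$ from Theorem 1, and take $m$ from Lemma 2. Put $Y_j=X_j$ and $Y_{4+j}=1-X_j$ for $1\le j\le4$. The tests become $Y_i>0$ for $1\le i\le8$. A move $w$ adds $v\hat w$ to $Y$, where $\hat w=(w,-w)$, and the initial vector is
$$Y^0=(100,100,100,0,-99,-99,-99,1).$$

We turn the program into a graph $G$, whose edges form the alphabet $\Gamma$. Each edge $\gamma$ has a vector $g(\gamma)\in\mathbb Z^8$, which is zero unless specified.

- Add a new start vertex, with an edge of vector $Y^0$ to the initial vertex. Add a new vertex $f$, with an edge to it from the final vertex.
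- Keep the *read* edges.
- Replace each *move* $w$ by a path of two edges. Its middle vertex has $2m+1$ loops, with vectors $d\hat w$ for $d=-m,\dots,m$.
- Replace each test $Y_i>0$ by a path of two edges. The first *opens* and the second *closes* an $i$-test.

Let $R$ be the set of paths from the start vertex to $f$. The morphism $h$ sends an edge *read* $x$ to $x$ and erases all other edges. Choose a rational $\eta>0$ with $\eta|g_i(\gamma)|<1-a$ for all $i$ and $\gamma$. The cut language $C_i$ has the digits
$$b_i(\gamma)=\begin{cases}1&\text{if $\gamma$ opens an $i$-test,}\\-a&\text{if $\gamma$ closes an $i$-test,}\\-\eta\, g_i(\gamma)&\text{otherwise.}\end{cases}\tag{9}$$

For a path $\gamma_1\dots\gamma_t$ from the start vertex, define
$$V_i(t)=\sum_{s=1}^t b_i(\gamma_s)a^{t-s},\qquad Y(t)=\sum_{s=1}^t g(\gamma_s)\beta^{s-1}.$$
The two digits of a completed $i$-test cancel in $V_i(t)$. Therefore
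$$V_i(t)=-\eta a^{t-1}Y_i(t)+\begin{cases}1&\text{if $\gamma_t$ opens an $i$-test,}\\0&\text{otherwise.}\end{cases}\tag{10}$$
By the choice of $\eta$, the first term has absolute value less than 1. So $V_i(t)<1$ holds automatically unless $\gamma_t$ opens an $i$-test, and in that case it holds iff $Y_i(t)>0$. Thus a word of $R$ belongs to $K$ iff $Y_i(t)>0$ whenever $\gamma_t$ opens an $i$-test.

We have $Y(1)=Y^0$, and afterwards only the loops of moves change $Y(t)$. If the loops $d_0,\dots,d_n$ of a move $w$ follow position $t$, they add $v\hat w$, where
$$v=\beta^t\sum_{i=0}^n d_i\beta^i.\tag{11}$$
Hence every word $u\in K$ describes a run that reads $h(u)$, which proves $h(K)\subseteq L$.

Conversely, consider a run that reads $x\in L$ and has $\ell$ moves. By openness, there are nonempty open intervals $J_1,\dots,J_\ell$ such that any amounts from $J_1\times\dots\times J_\ell$ give a run on the same path. We build a word of $R$ along this path from left to right. When we reach the loops of move number $j$, the position $t$ is already fixed. The set $\beta^tS_m(\beta)$ is dense, so we can choose loops whose amount (11) lies in $J_j$. The resulting word $u$ is in $K$, and $h(u)=x$. ∎

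The directions in Theorem 1 do not depend on $L$. Consequently, for each such $a$, one finite set of digits serves for all recursively enumerable languages.

## V. THE COMPUTATIONAL POWER OF LEAKY NETWORKS

In this section, we apply Theorem 2 to both network models. The Pisot case uses the classical finiteness argument for Pisot bases [16], and for one analog unit it is contained in [7].

**Lemma 3:** Let $\beta=1/a$ be a Pisot number, let $J$ be a bounded interval, and let $B,C\subset\mathbb Q(a)$ be finite, with $C\subseteq J$. There is a finite set $E$ with $C\subseteq E\subseteq J$ and the following property. Write $z\sim z'$ if $z-e$ and $z'-e$ have the same sign in $\{-1,0,1\}$ for every $e\in E$. Then $z\sim z'$ implies $az+b\sim az'+b$ for all $z,z'\in J$ and $b\in B$.

*Proof:* Let $E$ be the least set that includes $C$ and contains $\beta(e-b)$ whenever $e\in E$, $b\in B$, and $\beta(e-b)\in J$. Choose a positive integer $D$ with $DB,DC\subset\mathbb Z[\beta]$. Then $DE\subset\mathbb Z[\beta]$. The set $E$ is bounded because it lies in $J$. Its image under any other embedding of $\mathbb Q(\beta)$ is also bounded, since the maps $e\mapsto\beta(e-b)$ become contractions. A number field has only finitely many algebraic integers with all conjugates below a given bound, so $E$ is finite.

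If $e\in E$ distinguishes $az+b$ from $az'+b$, then $\beta(e-b)$ distinguishes $z$ from $z'$. This point lies in the closed interval between $z$ and $z'$, hence in $J$, and hence in $E$. ∎

**Theorem 3:** Let $0<a<1$, and consider networks with feedback weight $a$ and weights in $\mathbb Q(a)$.

1. If $1/a$ is a Pisot number, then every NN$k$A accepts a regular language, for every $k$.
2. Otherwise, every recursively enumerable language is a morphic image of a language accepted by a NN8A. The latter can be taken to be the intersection of eight languages accepted by NN1As.

*Proof:* We use Lemma 1 in both parts. For part 1, apply Lemma 3 to $J=[0,1]$, the set $B$ of shifts, and the set $C$ of endpoints, including 0 and 1. The function $\sigma$ preserves $\sim$. So the state and the $\sim$-classes of the registers evolve as a finite automaton.

For part 2, it suffices to accept each $R\cap C_i^{Pref}$ from the proof of Theorem 2 with one register, since the eight automata can be run in parallel. The values $V_i(t)$ are bounded. Choose a rational $0<\kappa<1/2$ so small that $z=\frac12+\kappa V_i(t)$ always lies in $(0,1)$. The register holds this value if it starts at $\frac12$ and uses the shifts $\frac{1-a}2+\kappa b_i(\gamma)$. The control checks membership in $R$, and it enters a rejecting sink on seeing $z\ge\frac12+\kappa$. This tests all proper prefixes of the input. A whole word of $R$ lies in $C_i$ by (10), because its last letter opens no test. ∎

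For LIF networks, we take one input line for each letter of $\Gamma$. An input *begins with* $\gamma_1\dots\gamma_n$ if $\gamma_t$ is the only active line at time $t-1$, for $t=1,\dots,n$.

**Theorem 4:** Let $0<a<1$, and consider LIF networks with leak $a$ whose weights and initial potentials lie in $\mathbb Q(a)$.

1. If $1/a$ is a Pisot number, then the spikes of every such network are computed from its input by a finite automaton.
2. Otherwise, for every language $K$ constructed in Theorem 2 there is such a network whose output neuron fires at some time iff the input begins with a word of $K$.

*Proof:* For part 1, all potentials stay in a bounded interval $J\ni1$. Apply Lemma 3 with $C=\{1\}$, letting $B$ contain $b$ and $b-a$ for each possible value $b$ of the sum in (3). The $\sim$-classes of the potentials determine the spikes and, together with the input, the next classes.

For part 2, we use the graph $G$ and the following neurons.

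- For each vertex $q$, a neuron $p_q$ has weight 1 from every line that enters $q$.
- For each vertex $q\ne f$, two *detectors* receive the sums $\pm\big(\sum_{\gamma\text{ leaves }q}s_\gamma-s_{p_q}\big)$.
- For $i=1,\dots,8$, a neuron $n_i$ has weight $b_i(\gamma)$ from each line $\gamma$.
- An *alarm* has weight 1 from all detectors, from all $n_i$, and from itself.
- A *delay* neuron has weight 1 from $p_f$.
- The output neuron has weight 1 from the delay neuron and weight $-1$ from the alarm.

The neuron $p_q$ of the start vertex has initial potential 1, and all other potentials start at 0.

Fix an input. Let $T\le\infty$ be the supremum of the lengths of those paths from the start vertex with which the input begins and which lie in every $C_i^{Pref}$. By induction, the following holds at each time $t\le T$. The neuron $p_q$ of the current vertex has potential 1, and $n_i$ has potential $V_i(t)<1$. All other potentials are 0. Here we use that no edge leaves $f$.

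If $T=\infty$, the path never reaches $f$ and the output never fires. If the path reaches $f$ at time $T$, which happens iff the input begins with a word of $K$, then the delay neuron fires at time $T+1$. The alarm is silent up to and including that time, so the output fires at time $T+2$.

In the remaining case, $T$ is finite and the current vertex is not $f$. If the input at time $T$ is not a single edge leaving this vertex, then some detector receives a positive integer and fires at time $T+1$. Otherwise $V_i(T+1)\ge1$ for some $i$, and $n_i$ fires at time $T+1$. Either way, the alarm fires at all times from $T+2$ on. The delay neuron cannot fire before $T+2$. Hence the output neuron never receives a positive sum and never fires. ∎

**Corollary 1:** Fix a rational $0<a<1$ such that $1/a$ is not an integer.

1. The firing problem is undecidable for LIF networks with leak $a$ and rational weights and initial potentials.
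2. For NN8As with feedback weight $a$ and rational weights, it is undecidable whether the accepted language is empty, whether it is regular, and whether it is context-free.

*Proof:* Given a Turing machine, let $L=\{0^n1^n2^n\mid n\ge1\}$ if it halts on the empty tape, and $L=\emptyset$ otherwise. We can construct an acceptor for $L$, and from it the networks for a language $K$ with $h(K)=L$. If the machine does not halt, then $K=\emptyset$. If it halts, then $K$ is not context-free, because morphisms preserve context-freeness. ∎

In particular, for eight analog units no decidable condition on the weights is both necessary and sufficient for regularity.

## VI. ONE ANALOG UNIT IS DECIDABLE

In this section, we show that a single analog unit behaves differently, even with arbitrary feedback through the binary neurons. We search in parallel for an accepted word and for an invariant proving that there is none. For hybrid systems, such a search is known to terminate under a robustness assumption [17]. No such assumption is needed here.

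**Theorem 5:** Given a NN1A $N$ with rational weights and feedback weight $|a|\le1$, it is decidable whether $L(N)=\emptyset$. Given also a regular language $R$, both $L(N)\subseteq R$ and $R\subseteq L(N)$ are decidable.

*Proof:* We pass to an automaton with one register. Complementation and products with finite automata preserve the multiplier, so it suffices to decide emptiness. If $a=0$, the register takes finitely many values. So let $a=\alpha_1/\alpha_2\ne0$ be in lowest terms.

Let $D$ be a common denominator of the shifts, the endpoints, and the initial value $z_0$. Put $E=\{0,\frac1D,\dots,1\}$. We refine the partition into *cells*, which are the points of $E$ and the open intervals between consecutive points. Each state $q$, cell $J$, and letter then give a *transition* to a state $q'$, with a map $\varphi(z)=\sigma(az+b)$. This map is monotone and does not increase distances.

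For every reachable register value $z$ and every shift $b$,
$$az+b\in E\ \Longrightarrow\ z\in E.\tag{12}$$
Indeed, the denominator of $Dz$ divides a power of $\alpha_2$, by induction on the computation. If $az+b\in E$, then $aDz$ is an integer, so this denominator also divides $\alpha_1$. It therefore equals 1.

A *certificate* assigns to each state $q$ a finite union of intervals $U_q\subseteq[0,1]$, with real endpoints, such that

- (i) $z_0\in U_{q_0}$, and $U_q=\emptyset$ for all $q\in F$;
- (ii) for every transition as above and every $z\in U_q\cap J$ that satisfies implication (12), we have $\varphi(z)\in U_{q'}$.

If a certificate exists, then every reachable configuration $(q,z)$ has $z\in U_q$, and the language is empty. For each $n$, the existence of a certificate with at most $n$ intervals per state is a first-order sentence about the ordered field of reals, so it is decidable [18]. It remains to prove that a certificate exists whenever the language is empty.

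Let $Z_q$ be the set of register values reachable in state $q$. Since $Q$ and $E$ are finite, there is $\epsilon>0$ with the following property for all $q\in Q$ and $e\in E$:

(∗) If $Z_q$ meets $(e,e+\epsilon)$, then it accumulates at $e$ from the right. If it meets $(e-\epsilon,e)$, then it accumulates at $e$ from the left.

We fill the short gaps of $Z_q$, except at the points of $E$:
$$W_q=\bigcup\{[y,y']\mid y,y'\in Z_q,\ 0\le y'-y<\epsilon\},\qquad U_q=(W_q\setminus E)\cup(Z_q\cap E).\tag{13}$$
Each component of $W_q$ meets $Z_q$, and points of $Z_q$ in different components are at least $\epsilon$ apart. Hence $U_q$ is a finite union of intervals. Condition (i) holds since $Z_q\subseteq U_q$, and since $Z_q=\emptyset$ for $q\in F$.

To prove (ii), let $z\in U_q\cap J$. We claim that
$$y\le z\le y'\ \text{ and }\ y'-y<\epsilon\quad\text{for some } y,y'\in Z_q\cap J.\tag{14}$$
If $z\in E$, take $y=y'=z$. Otherwise $J=(e,e')$, and (13) provides $y,y'\in Z_q$ that satisfy the inequalities. If $y\le e$, then $y'\in(e,e+\epsilon)$, so by (∗) we can replace $y$ with a point of $Z_q\cap(e,z)$. If $y'\ge e'$, we replace $y'$ symmetrically. This proves (14).

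The transition applies to both $y$ and $y'$. So $\varphi(z)$ lies between the points $\varphi(y),\varphi(y')\in Z_{q'}$, whose distance is less than $\epsilon$. Thus $\varphi(z)\in W_{q'}$, and we are done unless $\varphi(z)\in E$.

Suppose $\varphi(z)\in E$. If $z\in E$, then $z\in Z_q$ and so $\varphi(z)\in Z_{q'}$. If $z\notin E$, then (12) gives $az+b\notin E$, so the register saturates and $\varphi(z)\in\{0,1\}$. An endpoint of $[0,1]$ that lies between $\varphi(y)$ and $\varphi(y')$ equals one of them. Again $\varphi(z)\in Z_{q'}\subseteq U_{q'}$. ∎

Closure under morphisms was the missing step in [5] for reversing its representation of NN1A languages. For $|a|\le1$ this closure fails.

**Corollary 2:** The class $\mathcal C$ of languages accepted by NN1As with rational weights and $|a|\le1$ is closed neither under intersection nor under letter-to-letter morphisms.

*Proof:* Apply Theorem 2 with $a=2/3$ to a recursively enumerable, non-recursive language $L$. Each $K_i=R\cap C_i^{Pref}$ is in $\mathcal C$, by the proof of Theorem 3. Their intersection $K$ is not. Otherwise Theorem 5 would decide whether $K\cap h^{-1}(x)\ne\emptyset$, that is, whether $x\in L$.

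Next, consider an automaton over $\Gamma\times\{1,\dots,8\}$ that takes an index $i$ from its first letter and accepts iff the first components form a word outside $K_i$. Let it also accept $\varepsilon$. One register with multiplier $2/3$ suffices. The projection of its language to $\Gamma^*$ is the complement of $K$, which is not in $\mathcal C$. ∎

**Example 1:** An extension of Theorem 5 to two isolated units would solve a known open problem. Let $0<a<1/2$ and $c\in[0,1]$ be rational. The target discounted-sum problem [19] asks whether $c=(1-a)\sum_{n\ge0}x_na^n$ for some bits $x_n$. These sums form a Cantor set. Its gaps are the images of $(a,1-a)$ under compositions of the maps $z\mapsto az+(1-a)x$, where $x\in\{0,1\}$. Let two registers start at $a$ and $1-a$, apply these maps as the input dictates, and accept after seeing $z_1<c<z_2$. The accepted language is empty iff the required bits exist.

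## VII. ONE ANALOG UNIT AND CONTEXT-FREE LANGUAGES

In this section, we allow real weights. Šíma [9] proved that every deterministic context-free language accepted online with one analog unit is then regular. We show that determinism cannot be dropped. The proof combines a theorem of Berstel [20] with the known ability of the Nagumo–Sato neuron [21] to follow an irrational rotation, which we verify directly.

**Theorem 6:** For every $0<a<1$, there is a NN1A with feedback weight $a$ and real weights that accepts a non-regular context-free language.

*Proof:* Let $x_1x_2\dots=01001010\dots$ be the Fibonacci word, obtained by iterating the morphism $0\mapsto01$, $1\mapsto0$. It satisfies $x_n=\lfloor(n+1)\alpha\rfloor-\lfloor n\alpha\rfloor$ with $\alpha=(3-\sqrt5)/2$ [22]. Let $L$ consist of the binary words that are not its prefixes.

For any infinite word obtained by iterating a morphism, the complement of the set of its prefixes is context-free [20]. So $L$ is context-free. If $L$ were regular, the Fibonacci word would be eventually periodic, which is impossible because the frequency $\alpha$ of its ones is irrational.

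For $0\le\theta<1$ define
$$\psi(\theta)=-(1-a)\sum_{j\ge1}a^{j-1}\lfloor\theta-j\alpha\rfloor.\tag{15}$$
Then $0\le\psi\le1/(1-a)$. The function $\psi$ is strictly decreasing, since the multiples of $\alpha$ are dense modulo 1. Let $\theta_n$ be the fractional part of $n\alpha$. Substituting $\theta_{n+1}=\theta_n+\alpha-x_n$ into (15) gives
$$\psi(\theta_{n+1})=a\,\psi(\theta_n)+x_n.$$
Moreover, $x_n=1$ iff $\theta_n\ge1-\alpha$ iff $\psi(\theta_n)\le c$, where $c=\psi(1-\alpha)$.

Put $\kappa=(1-a)/3$ and $z_n=\frac12+\kappa(\psi(\theta_n)-c)\in(0,1)$. Then $x_n=1$ iff $z_n\le\frac12$, and
$$z_{n+1}=az_n+(1-a)\big(\tfrac12-\kappa c\big)+\kappa x_n.$$
An automaton whose register starts at $z_1$ can thus produce $x_1,x_2,\dots$ and compare them with its input. It enters an accepting sink at the first mismatch, so it accepts $L$. Lemma 1 gives the network. ∎

## VIII. CONCLUSION

We have shown that a leak and private thresholds suffice to generate all recursively enumerable languages up to an erasing morphism, with no amplification and no exchange of analog values. For $0<a<1$ and weights in $\mathbb Q(a)$, this happens exactly when $1/a$ is not a Pisot number. For rational weights and such a leak, emptiness is decidable with one analog unit and undecidable with eight.

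The cases of two to seven isolated units remain open, and by Example 1 they are at least as hard as the target discounted-sum problem. We have not settled emptiness for one unit with $|a|>1$. We also do not know whether one analog unit with rational weights can accept a non-regular context-free language.
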